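# Bias Cancellation by Grid Spacing in One-Step Estimation for Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Fan and Li (2000) compute a local likelihood curve by marching along a grid, with one Newton-Raphson step from each fit to the next. We ask whether this shortcut can be more accurate than the local maximum likelihood estimator (MLE) that it approximates. In terms of bias, it can. With $n$ observations, bandwidth $h$ and $p$ coefficient functions, the local MLE has a bias of order $p/(nh)$. We show that marching multiplies this bias by a factor that depends only on the kernel and on the step length measured in bandwidths. The factor always has a zero, which is about $0.526$ for the Epanechnikov kernel. At that step length, undersmoothed Wald intervals are valid for $p\le (nh)^{3/4-\gamma}$ with any fixed $\gamma>0$, whereas intervals centered at the local MLE can fail once $p$ exceeds the order $(nh)^{1/2}$. We also show that errors do not accumulate along the march. The results concern interior points of smooth, correctly specified canonical-link models with sub-Gaussian covariates and polynomially growing $nh$. They cover logistic regression, and Poisson regression with a bounded linear predictor.

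**Key Words:** Bias reduction; Diverging dimension; Generalized linear models; Local likelihood; Newton-Raphson; Warm start.

## 1 Introduction

The varying-coefficient model of Hastie and Tibshirani (1993) lets the coefficients of a generalized linear model change with an index variable $U$. With a canonical link and unit dispersion, it reads

$$E(Y\mid U,X)=m(\eta),\qquad \operatorname{Var}(Y\mid U,X)=m'(\eta),\qquad \eta=X^Ta(U),\tag{1.1}$$

where $X\in\mathbb R^p$ and $m$ is the inverse link, with $m'>0$. Estimating the curve $a(\cdot)$ by local likelihood requires one optimization for each grid point.

Cai, Fan and Li (2000), hereafter CFL, solve the problem at one grid point and then move outward, taking a single Newton-Raphson step from each estimate to obtain the next. Their theory, like that of Fan and Chen (1999) and the parametric theory going back to Bickel (1975), shows that one step loses nothing to first order. They recommend a grid spacing of order $h^2$, and occasional restarts to guard against accumulating error. Lam and Fan (2008) adopt the same algorithm. In all of this work, the fully iterated estimator is the standard to be matched.

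Yet in all twelve settings of Tables 1 and 4 of CFL, the one-step estimator has the smaller average error. Their implementation includes a ridge term, and we do not claim to explain those numbers. They do suggest a question. *Is the error left by the unfinished iteration necessarily harmful, and can the grid be chosen to make it useful?*

We find that the mean of this error contains a term exactly opposite in direction to the $O\{p/(nh)\}$ bias of the local MLE. Its size is governed by the overlap of consecutive kernel windows. A very fine grid reproduces the bias of the MLE, and disjoint windows reverse it. In between there is a spacing at which it cancels, and this spacing does not depend on the link, the design, the coefficients or $p$. The correction needs no extra computation, and the required grid is much coarser than the customary one.

The parametric form of this bias is classical. It can be removed by an explicit formula (Cordeiro and McCullagh 1991), an adjusted score (Firth 1993), or a combination of several fits, as in the half-sample jackknife (Quenouille 1949; Dhaene and Jochmans 2015). Without correction, normal approximations generally need $p^2/n\to0$ (Portnoy 1988). Lin, Su, Mou, Ding and Wainwright (2024) proved that the jackknife extends the range to $p^{3/2}/n\to0$, up to logarithms, for general Z-estimators. Our model is more special than theirs, but we reach the exponent $3/4$ in place of $2/3$, with a single Newton step. For Gaussian covariates, Sur and Candès (2019) treat logistic regression with $p$ proportional to $n$ by different methods.

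Two ingredients of our argument are known. The quadratic error of a Newton step was studied statistically by Robinson (1988), and Su and Wang (2024) derive such a term for an update from a subsample. The stability of Newton path following is standard in numerical continuation (Allgower and Georg 1990). To our knowledge, the cancellation between the Newton error and the likelihood bias, and the universal spacing that produces it, are new.

In §2 we define the estimators and state the results. In §3 we work out the logistic and Poisson cases. Conditions and proofs are collected in the Appendix.

## 2 Modeling Procedures

### 2.1 Local MLE

Let $(U_i,X_i,Y_i)$, $i=1,\dots,n$, be a random sample from (1.1). Its law, including $p$, may depend on $n$. Write $N=nh$ and $\varepsilon_i=Y_i-m(\eta_i)$. At a point $u$, put

$$t_i=(U_i-u)/h,\qquad Z_i=(X_i^T,\ t_iX_i^T)^T,\qquad w_i=K(t_i)/N,$$

where $K$ is a symmetric density on $[-1,1]$. The local parameter is $\theta(u)=(a(u)^T,\ h\,a'(u)^T)^T$. The local linear log-likelihood is concave, with score and information

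$$s_u(\theta)=\sum_i w_iZ_i\{Y_i-m(Z_i^T\theta)\},\qquad J_u(\theta)=\sum_i w_i\,m'(Z_i^T\theta)Z_iZ_i^T .$$

The local MLE $\hat\theta(u)$ solves $s_u(\theta)=0$. Its first $p$ components are denoted by $\hat a(u)$.

### 2.2 Marching one-step estimator

Let $\mathcal U$ be a nonrandom finite grid in a compact interval $\mathcal I$. A *schedule* orders the grid and gives each point $u$ a parent $u^-$, which is either $u$ itself or an earlier point. We call $c=c(u)=(u-u^-)/h$ the *lag*. If $u^-=u$, set $\tilde\theta(u)=\hat\theta(u)$. Otherwise set

$$\tilde\theta(u)=\theta_0+J_u(\theta_0)^{-1}s_u(\theta_0),\qquad \theta_0=A\,\tilde\theta(u^-),\qquad A=\begin{pmatrix}1&\tau c\\0&1\end{pmatrix}\otimes I_p .\tag{2.1}$$

Here $\tau\in\{0,1\}$ is fixed, and $\tilde a(u)$ denotes the first $p$ components of $\tilde\theta(u)$.

The choice $\tau=0$ passes the coefficients on unchanged, which is the procedure of CFL without a ridge term. The choice $\tau=1$ passes on the fitted line. Schedules cover marching in both directions, with or without restarts. The local MLE is the schedule with $c\equiv0$.

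### 2.3 Sampling properties

We first show that a single full fit suffices for the entire march.

**Theorem 1.** *Suppose that Conditions (1)–(7) in the Appendix hold. With probability tending to one, the local MLE exists and is unique at every grid point, and every step (2.1) is well defined. For every $\gamma>0$,*

$$\max_{u\in\mathcal U}\|\tilde\theta(u)-\hat\theta(u)\|=O_p\{n^{\gamma}(h^2+p/N)\}.$$

The bound does not involve the number of steps, which may be any power of $n$.

Let $\mu_2=\int t^2K(t)\,dt$ and $\nu_k=\int t^kK^2(t)\,dt$. Let $f$ be the density of $U$, and put $\Gamma(u)=E\{m'(\eta)XX^T\mid U=u\}$. Define

$$\Xi(u)=\{f(u)\Gamma(u)\}^{-1}\sum_i w_iX_i\varepsilon_i,$$

$$B_1(u)=\frac{\mu_2}{2}a''(u)+\frac{(1-\tau)\,c(u)^2}{2}\,\Gamma(u)^{-1}E\big[m''(\eta)X\{X^Ta'(u)\}^2\mid U=u\big],$$

$$B_2(u)=-\frac{1}{2f(u)}\,\Gamma(u)^{-1}E\big[m''(\eta)X\{X^T\Gamma(u)^{-1}X\}\mid U=u\big].$$

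The vector $B_2$ has norm $O(p)$. The effect of the lag on this term is described by

$$\kappa(c)=2\int K(s)K(s+c)\Big\{1+\frac{(s+\tau c)(s+c)}{\mu_2}\Big\}ds-\nu_0-\frac{\nu_2}{\mu_2}-\frac{\tau c^2\nu_2}{\mu_2^2}.\tag{2.2}$$

Our main result treats point values and averages together.

**Theorem 2.** *Suppose that Conditions (1)–(7) hold. Let $v$ be a nonrandom unit vector, and let $\pi(u)$ be nonrandom weights with $\sum_u|\pi(u)|=O(1)$. Put $\bar\pi=\sup_s\sum_{|u-s|\le h}|\pi(u)|$, $\rho=(p/N)^{1/2}$ and $\omega=\rho+h$. Then, for every $\gamma>0$,*

$$\sum_{u\in\mathcal U}\pi(u)\,v^T\Big\{\tilde a(u)-a(u)-\Xi(u)-h^2B_1(u)-\frac{\kappa(c(u))}{N}B_2(u)\Big\}=O_p\Big[n^\gamma\Big\{\rho^4+h\omega^2+\omega\sqrt{\bar\pi/N}\Big\}\Big].$$

The function $\kappa$ is even and continuous, with

$$\kappa(0)=\nu_0+\nu_2/\mu_2>0,\qquad \kappa(c)\le-\kappa(0)\quad\text{for }|c|\ge2 .$$

It therefore has a zero $c^*\in(0,2)$, determined by $K$ and $\tau$ alone. **At lag $c^*$ the $B_2$ term vanishes, for every model satisfying the conditions.** When $\tau=1$, the linear term and the smoothing bias remain exactly those of the local MLE. When $\tau=0$, the smoothing bias acquires the second term of $B_1$.

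The mechanism can be described informally. Let $\xi$ be the linear part of the error of the current fit, and let $\xi_0$ be that of the starting value. For a bilinear map $Q$ defined in the Appendix, the stochastic error after one step is approximately

$$\xi-\tfrac12Q(\xi,\xi)+\tfrac12Q(\xi-\xi_0,\ \xi-\xi_0).$$

The second term biases the MLE, and the third is the unfinished iteration. Their means cancel when the *difference* between neighboring fits is as variable as a single fit. For local linear fitting, this requirement reduces to the scalar equation $\kappa(c)=0$.

### 2.4 Standard errors and confidence intervals

Let $\hat\Gamma_S$ be the upper left $p\times p$ block of $J_u\{\tilde\theta(u)\}$. We use the direct variance estimate of CFL, $\hat\sigma^2=\nu_0\,v^T\hat\Gamma_S^{-1}v/N$.

**Corollary 1.** *Under Conditions (1)–(7), for any nonrandom sequence of grid points $u$ and unit vectors $v$,*

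$$\hat\sigma^{-1}\,v^T\Big\{\tilde a(u)-a(u)-h^2B_1(u)-\frac{\kappa(c(u))}{N}B_2(u)\Big\}\xrightarrow{\mathcal D}N(0,1).$$

*If $nh^5\to0$ and $|c(u)|=c^*$, the interval $v^T\tilde a(u)\pm z_{1-\alpha/2}\,\hat\sigma$ has limiting coverage $1-\alpha$.*

Condition (7) allows $p\le N^{3/4-\gamma_0}$ for any fixed $\gamma_0>0$. The examples in §3 show that the local MLE can fail when $p/N^{1/2}\to\infty$.

### 2.5 Average coefficients

Averaging reduces the noise but not the bias, so the cancellation has first-order consequences even for fixed $p$. Let $\varphi\not\equiv0$ be a fixed Lipschitz function. On an equispaced grid covering $\mathcal I$ with spacing $\Delta$, estimate

$$I=\int_{\mathcal I}\varphi(u)\,v^Ta(u)\,du\qquad\text{by}\qquad \tilde I=\Delta\sum_{u\in\mathcal U}\varphi(u)\,v^T\tilde a(u).$$

**Corollary 2.** *Suppose that Conditions (1)–(7) hold, $nh^4\to0$, $p\le n^{3/4-\gamma_0}h$ and $\Delta=o\{\min(h,n^{-1/2})\}$. Let the lag equal $c$ at all grid points outside an interval of length $O(h)$. Then*

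$$\frac{\sqrt n}{\sigma_I}\Big\{\tilde I-I-\frac{\kappa(c)}{N}\int_{\mathcal I}\varphi\, v^TB_2\,du\Big\}\xrightarrow{\mathcal D}N(0,1),\qquad \sigma_I^2=\int_{\mathcal I}\frac{\varphi^2\,v^T\Gamma^{-1}v}{f}\,du .$$

In a fixed exponential-family model, $\sigma_I^2$ is the efficiency bound, because the influence function $\varphi(U)v^T\{f(U)\Gamma(U)\}^{-1}X\varepsilon\,1(U\in\mathcal I)$ is itself a score. If the bias integral is nonzero, the averaged local MLE is centered correctly only when $h\gg n^{-1/2}$. At lag $c^*$, bandwidths down to $n^{-3/4+\gamma_0}$ are allowed.

### 2.6 Implementation

For the Epanechnikov kernel $K(t)=0.75(1-t^2)_+$ and $0\le c\le2$, integration of (2.2) gives

$$\tau=0:\qquad \kappa(c)=\tfrac{36}{35}-6c^2+\tfrac92c^3-\tfrac35c^5+\tfrac{9}{224}c^7,$$

$$\tau=1:\qquad \kappa(c)=\tfrac{36}{35}-\tfrac{36}{7}c^2+\tfrac92c^3-\tfrac{15}{4}c^4+\tfrac{51}{40}c^5-\tfrac{3}{56}c^7 .$$

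The smallest positive zeros are $c^*\approx0.526$ and $c^*\approx0.533$, respectively. With grid spacing $c^*h$, each observation enters at most four Newton steps after the initial fit. For a finer grid, take $\Delta=c^*h/k$, fit the first $k$ points fully, and start each later point from the one $k$ places back.

Theorem 2 also shows how fine the grid must be if the aim is only to imitate the MLE. Let $p$ be fixed, let the lag be bounded, and put $\delta=u-u^-$. Then

$$v^T\{\tilde a(u)-\hat a(u)\}=\frac{1-\tau}{2}\,\delta^2\,v^T\Gamma^{-1}E\big[m''(\eta)X\{X^Ta'(u)\}^2\mid U=u\big]+o_p(N^{-1/2}).\tag{2.3}$$

For $\tau=0$, when the coefficient of $\delta^2$ stays away from zero, equivalence holds if and only if $\delta^2N^{1/2}\to0$. With $h\asymp n^{-1/5}$ this requires only $\delta=o(h)$.

The cancellation has a simple counterpart when $a$ is constant and there is no index variable.

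**Theorem 3.** *Consider (1.1) with constant $a$. Suppose that $X$ is sub-Gaussian as in Condition (2), $\Gamma\succeq C^{-1}I_p$, Conditions (5) and (6) hold, and $p\le n^{3/4-\gamma_0}$. Retain each observation independently with fixed probability $\alpha\in(0,1]$, and compute the MLE from those retained. Let $\tilde a$ result from one full-data Newton step from that estimate. Then, with $f=1$ in $B_2$,*

$$\frac{\sqrt n\;v^T\{\tilde a-a-(2-1/\alpha)B_2/n\}}{(v^T\Gamma^{-1}v)^{1/2}}\xrightarrow{\mathcal D}N(0,1).$$

Thus one step from a half-sample fit removes the leading bias. Sample doubling with one Newton step per stage was proposed for computational reasons by Mokhtari et al. (2016). Theorem 3 gives a statistical reason for the factor two.

## 3 Examples

The following examples are analytic. In both, assume Conditions (1) and (7), with $nh^5\to0$ and $p/N^{1/2}\to\infty$.

### 3.1 Logistic regression

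**Example 1.** Let $U$ be uniform on $[0,1]$, with $\mathcal I\subset(0,1)$, and let $X\sim N(0,I_p)$ be independent of $U$. Take $a(u)=\vartheta(u)v$ for a fixed smooth positive function $\vartheta$. Conditions (2)–(6) then hold. With $V$ standard normal and $s_k=E\{m'(\vartheta V)V^k\}$, we have $\Gamma=s_0(I_p-vv^T)+s_2vv^T$ and

$$v^TB_2=-\frac1{2s_2}\Big[\frac{(p-1)E\{m''(\vartheta V)V\}}{s_0}+\frac{E\{m''(\vartheta V)V^3\}}{s_2}\Big].$$

Since $x\,m''(x)<0$ for $x\ne0$, this is at least a positive constant times $p$.

By Corollary 1, the Wald interval centered at the local MLE has coverage tending to zero. The same holds for the fine grid of CFL, on which $c\to0$, and for every fixed lag with $\kappa(c)\ne0$. At lag $c^*$ the coverage is nominal.

### 3.2 Poisson regression

**Example 2.** Take any Poisson model that satisfies Conditions (2)–(6) and has an intercept $X_1\equiv1$. Let $\Gamma_1$ be the first column of $\Gamma(u)$, and put $v=\Gamma_1/\|\Gamma_1\|$. Since $m''=m'$,

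$$v^TB_2=-\frac{E\{m'(\eta)X^T\Gamma^{-1}X\mid U=u\}}{2f\|\Gamma_1\|}=-\frac{p}{2f\|\Gamma_1\|}.$$

The coverage conclusions of Example 1 therefore hold for every such design. Similarly, for $\tau=0$ the coefficient of $\delta^2$ in (2.3) is $a'^T\Gamma a'/(2\|\Gamma_1\|)$, which is positive whenever $a'(u)\ne0$.

These results are asymptotic, and we report no simulations. Restarts or ridge terms may still help when windows contain few observations. We do not claim that $3/4$ is the best possible exponent. Nor do we claim a smaller second-order mean squared error for fixed $p$; corrections based on sample splitting can increase higher-order variance (Hahn, Hughes, Kuersteiner and Newey 2024).

## Appendix: Proofs

The constants $C$, $C_k$ and $\gamma_0>0$ do not depend on $n$. Statements about functions of $u$ refer to a fixed neighborhood of $\mathcal I$.

**Conditions:**

(1) $K$ is a symmetric probability density of bounded variation, supported in $[-1,1]$.

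(2) $C^{-1}\le f(u)\le C$. For every unit vector $y$, $E[\exp\{(y^TX)^2/C\}\mid U]\le2$ almost surely.

(3) $\|a^{(k)}(u)\|\le C$ for $k=0,1,2,3$.

(4) $G(u)=f(u)\Gamma(u)\succeq C^{-1}I_p$. The matrix $G(u)$ and the trilinear form
$$T_u(y,y',y'')=f(u)\,E\{m''(\eta)(y^TX)(y'^TX)(y''^TX)\mid U=u\}$$
are $C$-Lipschitz in $u$, in operator norm.

(5) $E(|\varepsilon|^k\mid U,X)\le C_k$ for every $k$.

(6) $m$ has four continuous derivatives. Either $m',\dots,m^{(4)}$ are bounded on $\mathbb R$, or $|\eta|\le C$ almost surely.

(7) $N\ge n^{\gamma_0}$, $nh^5\le C$ and $p\le N^{3/4-\gamma_0}$. The grid has at most $n^C$ points, and $|c(u)|\le C$.

We assume the first alternative in Condition (6) until the proof of Theorems 1 and 2, where the second is reduced to it.

**Notation.** An event has *overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$. Following Erdős, Knowles and Yau (2013), we write $V\prec b$, or $V=O_\prec(b)$, if $|V|\le n^\gamma b$ with overwhelming probability for every $\gamma>0$. All bounds are uniform over grid points and observations, so they hold simultaneously. Let $\mathcal D=\{(U_i,X_i)\}_{i\le n}$ denote the design.

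Fix $u$, and mark the objects of its parent by a superscript $-$. Write $\langle F\rangle=\sum_iw_iF_i$, $m_{ki}=m^{(k)}(\eta_i)$, $S=\operatorname{diag}(1,\mu_2)$ and $\bar v=(v^T,0^T)^T$. Define

$$J=\langle m_1ZZ^T\rangle,\qquad \lambda_i=w_iJ^{-1}Z_i,\qquad \xi=\sum_i\lambda_i\varepsilon_i,\qquad \xi_0=A\xi^-,$$

$$\phi=J^{-1}\bar v,\qquad g_i=Z_i^T\phi,\qquad r_i=Z_i^T\theta(u)-\eta_i,\qquad e=A\theta(u^-)-\theta(u).$$

For $y=(y_1^T,y_2^T)^T\in\mathbb R^{2p}$, put

$$|y|=\|y\|+\max_{i\le n}\big(|X_i^Ty_1|+|X_i^Ty_2|\big).$$

Since $\|X_i\|\prec\sqrt p$, we have $|y|\prec\sqrt p\,\|y\|$. Choose $C_0$ so that the windows of $u$, its parent and its grandparent lie in $\{|t|\le C_0\}$. The number of observations in that region is $O_\prec(N)$. With $\Lambda=1+p^{3/2}/N$, Condition (7) gives

$$h\le CN^{-1/4},\qquad \omega\le CN^{-1/8},\qquad \Lambda\omega\le C.\tag{A.1}$$

**Lemma 1.**

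(a) *Let $\chi_i=\chi(U_i,X_i)$ vanish for $|t_i|>C_0$, with each conditional moment given $U_i$ bounded. Then $N^{-1}\sum\chi_iZ_iZ_i^T$ and $N^{-1}\sum\chi_iZ_i$ are within $O_\prec(\rho)$ of their means, in norm.*

(b) *Simultaneously in $y$, $\langle(Z^Ty)^2\rangle\prec\|y\|^2$ and $\langle|Z^Ty|^3\rangle\prec\Lambda\|y\|^3$.*

(c) *$\|J-S\otimes G(u)\|\prec\omega$, $\|e\|\le Ch$ and $|e|\prec h$. If $w_i>0$, then $g_i\prec1$ and $r_i\prec h^2$.*

(d) *$\|\lambda_i\|\prec\rho N^{-1/2}$, $|\lambda_i|\prec\rho^2$, $\|\sum_i\lambda_i\lambda_i^T\|\prec N^{-1}$ and $|\xi|\prec\rho$.*

*Proof.* (a) We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). It states that a sum of independent centered $d_1\times d_2$ matrices, with norms at most $b$ and matrix variance $\sigma^2$, has norm at least $t$ with probability at most $(d_1+d_2)\exp\{-t^2/(2\sigma^2+2bt/3)\}$.

Truncate at $|\chi_i|+\|Z_i\|^2/p\le n^\gamma$. With overwhelming probability this changes no summand, and it changes the means by $O(n^{-k})$ for every $k$. The truncated summands have norm $O(n^{2\gamma}\rho^2)$. By Hölder's inequality, $E\{\chi^2\|Z\|^2(Z^Ty)^2\}\le Chp$ for unit $y$, and $E(\chi^2\|Z\|^2)\le Chp$. Thus $\sigma^2\le C\rho^2$, and (a) follows.

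(b) Condition on the $U_i$. For a set $\mathcal S$ of $k$ indices in the window and a unit vector $y$, Condition (2) bounds the expectation of $\exp\{\sum_{\mathcal S}(Z_i^Ty)^2/(2C)\}$ by $2^k$. Apply Markov's inequality, and take a union bound over the at most $n^k$ sets and a $1/2$-net of $5^{2p}$ unit vectors. This gives $\sum_{\mathcal S}(Z_i^Ty)^2\prec p+k$, simultaneously in $\mathcal S$ and unit $y$.

Taking the whole window proves the first bound. Also, the $k$th largest value of $(Z_i^Ty)^2$ is $O_\prec(1+p/k)$. Summing the $3/2$ powers proves the second.

(c) We have $EJ=\int K(t)(1,t)^T(1,t)\otimes G(u+ht)\,dt=S\otimes G(u)+O(h)$, so (a) proves the first claim. In particular, $\|J^{-1}\|\le C$ with overwhelming probability.

Let $J^{(i)}$ omit observation $i$, so that $\|J-J^{(i)}\|\prec\rho^2$. The Sherman-Morrison formula gives $|g_i|\le|Z_i^T(J^{(i)})^{-1}\bar v|$. This is $O_\prec(1)$ because $J^{(i)}$ is independent of $Z_i$. The bounds on $r_i$ and $e$ follow from Conditions (2) and (3).

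(d) The first three bounds follow from $w_i\le C/N$, (b) and (c). For $\mathcal D$-measurable $y$, the Marcinkiewicz-Zygmund inequality gives

$$E(|y^T\xi|^k\mid\mathcal D)\le C_k'\Big\{\sum_i(y^T\lambda_i)^2\Big\}^{k/2}\prec(\|y\|^2/N)^{k/2},\qquad k\ge2.\tag{A.2}$$

Apply this to the coordinate vectors and to $(X_i^T,0^T)^T$ and $(0^T,X_i^T)^T$. □

By duality and Hölder's inequality, part (b) implies

$$\|\langle ZF\rangle\|\prec\langle F^2\rangle^{1/2}\ \text{ for all }F,\qquad \|\langle ZF\rangle\|\prec\Lambda\|y\|^2\ \text{ if }|F_i|\le(Z_i^Ty)^2.\tag{A.3}$$

Consider now a Newton step from $\theta(u)+d$ to $\theta(u)+x$. Put $D_i=Z_i^Td+r_i$, $W_i=Z_i^Tx+r_i$ and

$$\psi_i(D,W)=\{m'(\eta_i+D)-m_{1i}\}W+m(\eta_i+D)-m(\eta_i)-m'(\eta_i+D)D .$$

Then $|\psi_i(D,W)|\le C(D^2+W^2)$. The Newton equation is $\langle Z\{\varepsilon-m_1W-\psi(D,W)\}\rangle=0$. With $J_d=J_u\{\theta(u)+d\}$, it has the two exact forms

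$$x-\xi=-J^{-1}\langle Z\{m_1r+\psi(D,W)\}\rangle,\tag{A.4}$$

$$J_d\,(x-\xi)=-\langle Z\{m_1r+\psi(D,\ Z^T\xi+r)\}\rangle.\tag{A.5}$$

For the estimator, $x=\tilde\theta(u)-\theta(u)$ and $d=Ax^-+e$. This includes fully iterated points, where $A=I$, $e=0$ and $d=x$. Set $d_1=\xi_0+e$, so that $d-d_1=A(x^--\xi^-)$.

**Lemma 2.** *With overwhelming probability, $\tilde\theta(u)$ is well defined on the whole grid and $\|J_u\{\tilde\theta(u)\}-J\|=o(1)$. Moreover, $\|x-\xi\|\prec\omega^2$.*

*Proof.* Let $L=n^\gamma$, with $\gamma$ so small that $L^6\omega\to0$. Work on the event on which, at every grid point, $\|J^{-1}\|\le C$, $\langle1\rangle\le L$, $|\xi|+|d_1|\le L\omega$, $|r_i|\le L\omega^2$ in the window, and Lemma 1(b) holds with factor $L$.

Suppose that $\|d-d_1\|\le L^4\omega^2$. Then $|D_i|\le CL\omega+|Z_i^T(d-d_1)|$. Hölder's inequality and (A.1) give

$$\|J_d-J\|\le C(L^2\omega+L^5\Lambda\omega^2)\to0 .$$

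Hence $J_d$ has a bounded inverse, and (A.5) gives

$$\|x-\xi\|\le C(L^3\omega^2+L^9\Lambda\omega^4)\le C'L^3\omega^2 .\tag{A.6}$$

At a fully iterated point, $d_1=\xi$. By (A.6), the continuous map $d\mapsto x$ sends the ball $\|d-\xi\|\le L^4\omega^2$ into itself. Brouwer's theorem supplies a fixed point. It is a zero of the score with positive definite information, and hence the unique local MLE.

At any other point, (A.6) for the parent gives $\|d-d_1\|\le C''L^3\omega^2\le L^4\omega^2$. Induction along the schedule therefore proves (A.6) everywhere, with the same constant. The bound on $J_x-J$ is obtained in the same way as that on $J_d-J$. □

Define

$$Q(y,z)=J^{-1}\langle m_2Z(Z^Ty)(Z^Tz)\rangle,\qquad q=\tfrac12Q(\xi_0,\xi_0)-Q(\xi_0,\xi).$$

The map $Q$ is symmetric. By Lemma 1 and (A.3),

$$\|Q(y,z)\|\prec\|y\|\,|z|,\qquad |\bar v^TQ(y,z)|\prec\|y\|\,\|z\|.\tag{A.7}$$

**Lemma 3.** *We have $\|x-\xi-q\|\prec\omega^3+h\omega$, and*

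$$\bar v^Tx=\bar v^T\xi-\langle gm_1r\rangle+\tfrac12\bar v^TQ(e,e)+\bar v^TQ(e,\xi_0-\xi)+\bar v^Tq-\mathcal C+O_\prec(\rho^4+h\omega^2),$$

*where*

$$\mathcal C=\big\langle gm_3\{\tfrac12(Z^T\xi_0)^2Z^T\xi-\tfrac13(Z^T\xi_0)^3\}\big\rangle+\bar v^TQ(\xi_0,q)+\bar v^TQ(\xi-\xi_0,Aq^-).$$

*Proof.* Write $D=D_1+D_2$ and $W=W_1+W_2$, with $D_1=Z^Td_1$ and $W_1=Z^T\xi$. Then $D_1$ and $W_1$ are $O_\prec(\omega)$ in the window. Lemma 2 gives $\langle D_2^2+W_2^2\rangle\prec\omega^4$. We claim that

$$\begin{aligned}\psi(D,W)={}&m_2(D_1W_1-\tfrac12D_1^2)+m_3(\tfrac12D_1^2W_1-\tfrac13D_1^3)\\&+m_2\{D_1W_2+(W_1-D_1)D_2\}+O_\prec(\omega^4+D_2^2+W_2^2).\end{aligned}\tag{A.8}$$

If $|D_2|+|W_2|\le1$, expand $\psi$ to first order about $(D_1,W_1)$, and then expand its value and gradient about $(0,0)$. If $|D_2|+|W_2|>1$, every term in (A.8) is $O(D_2^2+W_2^2)$. This proves the claim.

Substitute (A.8) into (A.4). The term $m_1r$ and the first term of (A.8) contribute

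$$\zeta=q-J^{-1}\langle m_1rZ\rangle+\tfrac12Q(e,e)+Q(e,\xi_0-\xi),$$

and $\|\zeta-q\|\prec h\omega$. By (A.3) and (A.1), the other terms have norm $O_\prec(\omega^3+\Lambda\omega^4)=O_\prec(\omega^3)$. This proves the first assertion.

In the direction $\bar v$, the remainder in (A.8) contributes only $O_\prec(\omega^4)$, because $g_i\prec1$. In the second and third terms of (A.8), replace $D_1$ by $Z^T\xi_0$, $W_2$ by $Z^Tq$, and $D_2$ by $Z^TAq^-$. By the first assertion, applied at $u$ and $u^-$, this costs $O_\prec(\omega^4+h\omega^2)$. Finally, $\omega^4\le C(\rho^4+h\omega^2)$. □

The term $\mathcal C$ is formally of order $\rho^3$. The next lemma shows that it is smaller, which is the reason for the exponent $3/4$.

**Lemma 4.** *Let $R=\bar v^T\xi-v^T\Xi+\bar v^TQ(e,\xi_0-\xi)+\bar v^Tq-\mathcal C$. Then*

$$E(R\mid\mathcal D)=E(\bar v^Tq\mid\mathcal D)+O_\prec(\rho^4),\qquad \operatorname{Var}(R\mid\mathcal D)\prec\omega^2/N+\rho^8 .$$

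*Proof.* We condition on $\mathcal D$ throughout. Put $\phi_0=(S\otimes G)^{-1}\bar v=((G^{-1}v)^T,0^T)^T$. Then $\bar v^T\xi-v^T\Xi=\langle\varepsilon Z^T(\phi-\phi_0)\rangle$, and $\|\phi-\phi_0\|\prec\omega$. This term and $\bar v^TQ(e,\xi_0-\xi)$ are centered and linear in the errors, with variance $O_\prec(\omega^2/N)$.

The term $\mathcal C$ is a fixed linear combination of trilinear forms $\Phi(y,y',y'')$, with arguments among $\xi,\xi_0,\xi^-,\xi_0^-$. Each argument is a sum $\sum\lambda_i\varepsilon_i$ with $O_\prec(N)$ nonzero coefficients satisfying Lemma 1(d). By Lemma 1 and (A.7), with the arguments of an inner $Q$ listed last,

$$|\Phi(y,y',y'')|\prec\|y\|\,\min\{\|y'\|\,|y''|,\ |y'|\,\|y''\|\}.\tag{A.9}$$

Only equal indices contribute to the mean. Thus

$$E(\Phi\mid\mathcal D)=\sum_iE(\varepsilon_i^3\mid\mathcal D)\,\Phi(\lambda_i,\lambda_i',\lambda_i'')\prec N\cdot(\rho^2/N)\cdot\rho^2=\rho^4 .$$

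Let $\Phi_i$ be the value of $\Phi$ when $\varepsilon_i$ is set to zero. The inequality of Efron and Stein (1981) gives $\operatorname{Var}(\Phi\mid\mathcal D)\le\sum_iE\{(\Phi-\Phi_i)^2\mid\mathcal D\}$. The difference $\Phi-\Phi_i$ is a sum of seven terms. Each is $\pm\varepsilon_i^k$ times $\Phi$ with $k$ of its arguments replaced by their $i$th coefficients.

For $k=1$, the linear functional in the replaced argument does not depend on $i$, and by (A.9) it has norm $O_\prec(\rho^2)$. Since $\|\sum\lambda_i\lambda_i^T\|\prec1/N$, the sum of squares over $i$ is $O_\prec(\rho^4/N)$. For $k=2,3$, (A.9) bounds each term by $O_\prec(\rho^3/N+\rho^4N^{-1/2})$. The sum of squares is then $O_\prec(\rho^6/N+\rho^8)$.

These bounds pass to conditional expectations. Indeed, by Condition (5) and (A.2), every fixed conditional moment of $\max_i|\varepsilon_i|$ and of $|y|/\rho$ is $O_\prec(1)$. Hence $\operatorname{Var}(\mathcal C\mid\mathcal D)\prec\rho^4/N+\rho^8$.

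Apply the same inequality to the bilinear forms in $\bar v^Tq$, using the second bound in (A.7). The terms with $k=1$ contribute $O_\prec(\rho^2/N)$, and those with $k=2$ contribute $O_\prec(\rho^4/N)$. □

**Lemma 5.** *We have*

$$-\langle gm_1r\rangle+\tfrac12\bar v^TQ(e,e)=h^2v^TB_1+O_\prec(h\omega^2),\tag{A.10}$$

$$E(\bar v^Tq\mid\mathcal D)=\frac{\kappa(c)}{N}v^TB_2+\frac1{N^2}\sum_i(\ell_i-E\ell_i)+O_\prec(\rho^4+h\rho^2).\tag{A.11}$$

*Here $\ell_i=\ell_u(U_i,X_i)$ vanishes for $|t_i|>C_0$, and $E(\ell_i^2\mid U_i)\le Cp^2$.*

*Proof.* In (A.10), replace $\phi$ by $\phi_0$, and then replace the averages by their means using Lemma 1(a). This costs $O_\prec(h^2\omega)$. The first mean is

$$\int K(t)\,v^TG(u)^{-1}G(u+ht)\{a(u+ht)-a(u)-ht\,a'(u)\}\,dt=\tfrac12\mu_2h^2v^Ta''+O(h^3).$$

Since $e=(-(1-\tau)ch\,a'^T,\ 0^T)^T+O(h^2)$, the second mean is $\frac12(1-\tau)c^2h^2\,T_u(G^{-1}v,a',a')+O(h^3)$. This proves (A.10).

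For (A.11), define

$$\mathcal T(y)=\langle m_2(Z^Ty)ZZ^T\rangle,\qquad V_1=N\sum_i(w_i^-)^2m_{1i}Z_i^-Z_i^{-T},\qquad V_2=N\sum_iw_i^-w_im_{1i}Z_i^-Z_i^T,$$

where $Z_i^{-T}$ denotes the transpose of $Z_i^-$. Since $\operatorname{Var}(\varepsilon_i\mid\mathcal D)=m_{1i}$,

$$N\,E(\bar v^Tq\mid\mathcal D)=\operatorname{tr}\{\mathcal T(\phi)M\},\qquad M=\tfrac12A(J^-)^{-1}V_1(J^-)^{-1}A^T-A(J^-)^{-1}V_2J^{-1}.$$

Let $\bar\phi$ and $\bar M$ result from replacing $J,J^-,V_1,V_2$ by their means. As $t_i^-=t_i+c$, the vector $Z_i^-$ is a bounded linear transform of $Z_i$. Lemma 1(a) therefore gives $\|\phi-\bar\phi\|+\|M-\bar M\|\prec\rho$. Now

$$\operatorname{tr}\{\mathcal T(\phi)M\}=\operatorname{tr}\{\mathcal T(\bar\phi)M\}+(\phi-\bar\phi)^T\langle m_2Z\,(Z^TMZ)\rangle .$$

Put $y_0=E\langle m_2Z(Z^T\bar MZ)\rangle$, so that $\|y_0\|\le Cp$. We have $Z_i^T(M-\bar M)Z_i\prec p\rho$. By (A.3), and Lemma 1(a) with $\chi=K(t)m_2Z^T\bar MZ/p$, the last average equals $y_0+O_\prec(p\rho)$. Hence

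$$\operatorname{tr}\{\mathcal T(\phi)M\}=\operatorname{tr}\{\mathcal T(\bar\phi)M\}+(\phi-\bar\phi)^Ty_0+O_\prec(p\rho^2).$$

Expand the right side to first order in the five matrices $\mathcal T(\bar\phi),J,J^-,V_1,V_2$ about their means. Each deviation has norm $O_\prec(\rho)$, so the remainder is $O_\prec(p\rho^2)$.

The linear terms have the form $N^{-1}\sum(\ell_i-E\ell_i)$. Here $\ell_i$ is a finite sum of terms $\chi_iZ_i^TPZ_i$, with $\chi_i$ as in Lemma 1(a) and $P$ nonrandom. Each $P$ is either bounded in norm or has rank one and norm $O(p)$. Thus $E(\ell_i^2\mid U_i)\le Cp^2$.

It remains to evaluate the constant term $\operatorname{tr}\{E\mathcal T(\bar\phi)\bar M\}$. By Condition (4), up to $O(h)$ in operator norm,

$$E\mathcal T(\bar\phi)=S\otimes T_u(G^{-1}v,\cdot,\cdot),\qquad \bar M=M_K\otimes G^{-1}.$$

With $z(s)=(1,s)^T$ and $A=A_2\otimes I_p$, the $2\times2$ matrix $M_K$ is

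$$M_K=\tfrac12A_2S^{-1}\operatorname{diag}(\nu_0,\nu_2)S^{-1}A_2^T-A_2S^{-1}\Big\{\int K(s+c)K(s)\,z(s+c)z(s)^Tds\Big\}S^{-1}.$$

Since $z(s)^TA_2S^{-1}z(s+c)=1+(s+\tau c)(s+c)/\mu_2$, we obtain $\operatorname{tr}(SM_K)=-\kappa(c)/2$. Also, $\operatorname{tr}\{T_u(G^{-1}v,\cdot,\cdot)G^{-1}\}=-2v^TB_2$. The constant term is therefore $\kappa(c)v^TB_2+O(ph)$. Division by $N$ gives (A.11). □

**Proof of Theorems 1 and 2:** Theorem 1 follows from Lemma 2, applied to the given schedule and to the schedule $c\equiv0$. The vector $\xi$ is the same for both.

For Theorem 2, note that $\bar v^Tx=v^T\{\tilde a(u)-a(u)\}$. By Lemmas 3–5, the expression multiplying $\pi(u)$ in the theorem equals

$$\{R-E(R\mid\mathcal D)\}+N^{-2}\sum_i(\ell_i-E\ell_i)+O_\prec(\rho^4+h\omega^2).$$

Given $\mathcal D$, the variables $R(u)$ and $R(u')$ are independent when $|u-u'|>2C_0h$. The sum of $|\pi(u)\pi(u')|$ over the remaining pairs is $O(\bar\pi)$. So the $\pi$-weighted sum of the first terms has conditional variance $O_\prec\{\bar\pi(\omega^2/N+\rho^8)\}$.

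The weighted sum of the second terms is a sum of independent centered variables. Its variance is $O(nN^{-4}\bar\pi hp^2)=O(\bar\pi\rho^4/N)$. Chebyshev's inequality proves Theorem 2.

Now assume the second alternative in Condition (6). Modify $m$ outside $[-C-1,C+1]$ so that it is increasing with four bounded derivatives. The results above hold for the modified procedure. We show that its $D_i$ and $W_i$ are uniformly $o(1)$ with overwhelming probability. It then solves the original equations, with the same invertible information matrices, and so coincides with the original procedure.

Let a superscript $(j)$ denote deletion of observation $j$ from all windows. The deleted quantities obey the same bounds as before and are independent of observation $j$. For any array $F$, the vectors $y=J^{-1}\langle ZF\rangle$ and $y^{(j)}=(J^{(j)})^{-1}\langle ZF\rangle^{(j)}$ satisfy

$$y-y^{(j)}=\lambda_j\big(F_j-m_{1j}Z_j^Ty^{(j)}\big).$$

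Taking $F=\varepsilon$ gives $\|\xi-\xi^{(j)}\|\prec\sqrt p/N$, and likewise for $\xi_0$. Next take $F=m_2(Z^Tz)(Z^Tz')$ with $z,z'\in\{\xi^{(j)},\xi_0^{(j)}\}$. Independence gives $Z_j^TQ^{(j)}(z,z')\prec\rho^2$, so $\|Q(z,z')-Q^{(j)}(z,z')\|\prec\rho^2\sqrt p/N$.

Together with (A.7), these bounds give $\|q-q^{(j)}\|\prec\rho\sqrt p/N$. The inner product of $X_j$ with either half of $q^{(j)}$ is $O_\prec(\rho^2)$, again by independence. Hence $|q|\prec\rho^2$. By Lemma 3,

$$|x|\prec\rho+\sqrt p\,(\omega^3+h\omega).$$

The right side is bounded by a negative power of $n$, since $\sqrt p\,\rho^3\le N^{-2\gamma_0}$ and $\sqrt p\,h\omega\le CN^{-\gamma_0/2}$. The same is true of $|d|$, because $d=Ax^-+e$. Thus $D_i$ and $W_i$ are uniformly $o(1)$, as required. □

**Proof of Corollary 1:** Take $\pi$ to be a point mass. By (A.1) and $\rho^2\le N^{-1/4-\gamma_0}$, the remainder in Theorem 2 is $o_p(N^{-1/2})$ for small $\gamma$.

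The variable $v^T\Xi$ is a sum of independent centered terms, with variance $N^{-1}\{\nu_0v^TG^{-1}v+O(h)\}$. Their fourth moments sum to $O(N^{-3})$, so Lyapunov's condition holds. Lemmas 1(c) and 2 give $\|\hat\Gamma_S-G(u)\|=o_p(1)$. Since $\|B_1\|=O(1)$, the coverage statement follows. □

**Proof of Corollary 2:** Take $\pi(u)=\Delta\varphi(u)$, so that $\bar\pi=O(h)$. Since $\rho^2\le n^{-1/4-\gamma_0}$ and $h=o(n^{-1/4})$, both the remainder and the $B_1$ term are $o_p(n^{-1/2})$.

By Condition (4), $v^TB_2$ is bounded by $Cp$ and is $Cp$-Lipschitz. The exceptional grid points and the passage from sums to integrals therefore contribute $O(\Delta+p/n)=o(n^{-1/2})$.

The linear term is $n^{-1}\sum_i\varepsilon_iX_i^Ty(U_i)$, where

$$y(s)=\frac\Delta h\sum_{u\in\mathcal U}\varphi(u)K\Big(\frac{s-u}{h}\Big)G(u)^{-1}v .$$

This vector is bounded, and it vanishes at distance more than $h$ from $\mathcal I$. For $s\in\mathcal I$ at distance more than $h$ from the endpoints, Condition (1) gives $y(s)=\varphi(s)G(s)^{-1}v+O(h+\Delta/h)$. The variance of the linear term is thus $n^{-1}\{\sigma_I^2+o(1)\}$, and Lyapunov's theorem applies. □

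**Proof of Theorem 3:** Attach independent uniform variables $U_i$ to the observations. Use a schedule with two points: a fully iterated parent with weights $w_i^-=1(U_i\le\alpha)/(\alpha n)$, and a child with weights $w_i=1/n$. Set $Z_i=X_i$, $N=n$, $S=1$, $G=\Gamma$, $A=I_p$, $e=0$ and $r_i=0$.

Apart from the evaluation of means, the preceding arguments use only that the weights are nonnegative functions of $U_i$, bounded by $C/N$ and nonzero with probability $O(N/n)$. They therefore apply here, with $\omega=\rho$ and with no error terms in $h$.

The means are now exact: $EJ=EJ^-=EV_2=\Gamma$ and $EV_1=\Gamma/\alpha$. Hence $\bar M=\{1/(2\alpha)-1\}\Gamma^{-1}$, and the constant term in Lemma 5 is $(2-1/\alpha)v^TB_2$. The remainder is $O_p\{n^\gamma(\rho^4+\rho n^{-1/2})\}=o_p(n^{-1/2})$. Lyapunov's theorem, applied to $n^{-1}\sum v^T\Gamma^{-1}X_i\varepsilon_i$, completes the proof. □

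## References

Allgower, E.L. and Georg, K. (1990), *Numerical Continuation Methods: An Introduction*, Berlin: Springer.

Bickel, P.J. (1975), "One-step Huber estimates in the linear model," *Journal of the American Statistical Association*, **70**, 428–434.

Cai, Z., Fan, J. and Li, R. (2000), "Efficient estimation and inferences for varying-coefficient models," *Journal of the American Statistical Association*, **95**, 888–902.

Cordeiro, G.M. and McCullagh, P. (1991), "Bias correction in generalized linear models," *Journal of the Royal Statistical Society, Series B*, **53**, 629–643.

Dhaene, G. and Jochmans, K. (2015), "Split-panel jackknife estimation of fixed-effect models," *Review of Economic Studies*, **82**, 991–1030.

Efron, B. and Stein, C. (1981), "The jackknife estimate of variance," *The Annals of Statistics*, **9**, 586–596.

Erdős, L., Knowles, A. and Yau, H.-T. (2013), "Averaging fluctuations in resolvents of random band matrices," *Annales Henri Poincaré*, **14**, 1837–1926.

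Fan, J. and Chen, J. (1999), "One-step local quasi-likelihood estimation," *Journal of the Royal Statistical Society, Series B*, **61**, 927–943.

Firth, D. (1993), "Bias reduction of maximum likelihood estimates," *Biometrika*, **80**, 27–38.

Hahn, J., Hughes, D.W., Kuersteiner, G. and Newey, W.K. (2024), "Efficient bias correction for cross-section and panel data," *Quantitative Economics*, **15**, 783–816.

Hastie, T.J. and Tibshirani, R.J. (1993), "Varying-coefficient models," *Journal of the Royal Statistical Society, Series B*, **55**, 757–796.

Lam, C. and Fan, J. (2008), "Profile-kernel likelihood inference with diverging number of parameters," *The Annals of Statistics*, **36**, 2232–2260.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M.J. (2024), "When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators," arXiv:2411.02909.

Mokhtari, A., Daneshmand, H., Lucchi, A., Hofmann, T. and Ribeiro, A. (2016), "Adaptive Newton method for empirical risk minimization to statistical accuracy," *Advances in Neural Information Processing Systems*, **29**.

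Portnoy, S. (1988), "Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity," *The Annals of Statistics*, **16**, 356–366.

Quenouille, M.H. (1949), "Approximate tests of correlation in time-series," *Journal of the Royal Statistical Society, Series B*, **11**, 68–84.

Robinson, P.M. (1988), "The stochastic difference between econometric statistics," *Econometrica*, **56**, 531–548.

Su, M. and Wang, R. (2024), "Subsampled one-step estimation for fast statistical inference," arXiv:2407.13446.

Sur, P. and Candès, E.J. (2019), "A modern maximum-likelihood theory for high-dimensional logistic regression," *Proceedings of the National Academy of Sciences*, **116**, 14516–14525.

Tropp, J.A. (2012), "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, **12**, 389–434.
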